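# Sets of Weak Local Best Chebyshev Approximations from a Fixed Polynomial Family

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Conditions of "zero in the convex hull" type characterize the solutions of linear Chebyshev problems. Under a local Haar condition they also characterize the local solutions of nonlinear problems (see Braess [4]). Andreassen and Watson [1] dropped the Haar condition and showed that, when the gradients involved are nonzero, the conditions still guarantee a *weak* local best approximation. Second order conditions, which decide true local optimality in regular cases, are given by Hettich and Jongen [7] and Dolgopolik [5].

We ask whether the conclusion of [1] can be supplemented by any information on the sets of weak and true local best approximations, if the family is a polynomial and the function to be approximated is smooth.

In Section 2 we construct, for given $d$ and $k$, a single unconstrained polynomial family with $O(kd^2)$ parameters. By varying only the function, within $C^k$, we can make the weak local best approximations with error 1 form a copy of any nonempty compact subset of $\mathbb R^d$. The local best approximations among them can be any relatively open subset. With one linear equality constraint, the same family has a copy of every such compact set as a set of global best approximations.

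In Section 3 we show that the family has to depend on $k$ when $d\ge2$. Each polynomial family loses this property once $k$ is large enough, and no analytic family has it for $k=\infty$, even with analytic constraints.

The first result resembles Mnëv's universality theorem [9], where, however, the sets are semialgebraic and the size of the problem varies with the set. We know of no earlier result of this kind for a fixed approximating family. The construction uses the superposition theorems of Kolmogorov [8] and Bary [2]. Smooth functions of one variable do not suffice for explicit superpositions (see Vitushkin [13]), so it matters that an approximation problem defines its solutions implicitly.

Let $f\in C[a,b]$, let $\phi(x,\alpha)$ be defined for $x\in[a,b]$ and $\alpha\in\mathbb R^n$, and let $\Omega\subset\mathbb R^n$. With $r(x,\alpha)=f(x)-\phi(x,\alpha)$, the problem is to minimize over $\Omega$ the error

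$$\|r(\alpha)\|=\max_{x\in[a,b]}|r(x,\alpha)|.$$

Global and local minimizers are called best and local best approximations. We need the definition of [1] only when $\Omega=\mathbb R^n$.

**DEFINITION 1.** A vector $\gamma$ is a descent direction from $\alpha$ if $\|r(\alpha+h\gamma)\|<\|r(\alpha)\|$ for all sufficiently small $h>0$. If no nonempty open cone consists of descent directions, $\alpha$ is a weak local best approximation.

**DEFINITION 2.** A continuum is a compact connected set with more than one point.

*Remark 1.* The local best approximations with error $E$ form a relatively open subset of the level set

$$\Omega_E=\{\alpha\in\Omega\mid \|r(\alpha)\|=E\}.$$

The restriction to relatively open subsets in our first result is therefore necessary.

*Remark 2.* If a $C^\infty$ family may depend on the given set, the question is trivial, since every closed set is the zero set of a $C^\infty$ function. If $f$, $\phi$ and the constraints are all analytic, the set of best approximations is subanalytic.

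We use two facts about continua [11]. Every nonempty relatively open subset of a continuum contains a continuum. The pseudo-arc is a plane continuum containing no arc, and the Sierpiński carpet contains a copy of it.

## 2. THE UNIVERSAL PROBLEM

Kolmogorov's theorem states that every continuous function on a cube in $\mathbb R^d$ has the form

$$g(y)=\sum_{q=0}^{2d}\chi_q\Big(\sum_{j=1}^d\psi_{jq}(y_j)\Big),\tag{2.1}$$

with continuous $\chi_q,\psi_{jq}$. Bary's theorem states that every continuous function on a compact interval has the form

$$\chi=b_1\circ a_1+b_2\circ a_2+b_3\circ a_3,\tag{2.2}$$

with $a_j,b_j$ absolutely continuous on compact intervals. We combine them as follows.

**LEMMA 1.** *Let $N=24(d+1)(2d+1)$. There are linear forms $L_i(y,v_1,\dots,v_{i-1})$, $i=1,\dots,N$, and $G_1(v),G_2(v)$, depending only on $d$, with this property. Given continuous $g_1,g_2$ on $[-2,2]^d$, there are $c>0$ and continuous nondecreasing functions $m_i:\mathbb R\to[-1,1]$ such that the recursion*

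$$v_i=m_i(L_i(y,v_1,\dots,v_{i-1})),\qquad i=1,\dots,N,\tag{2.3}$$

*gives $G_1(v)=cg_1(y)$ and $G_2(v)=cg_2(y)$ on the cube.*

*Proof.* Each of the six functions in (2.2) is a difference of two continuous nondecreasing functions, which we extend to $\mathbb R$ by constants. Replace $a_j$ by $\eta a_j$ and $b_j(t)$ by $cb_j(t/\eta)$. For small $\eta>0$ and all small $c>0$, the twelve monotone functions take values in $[-1,1]$. Thus twelve steps of type (2.3) produce $c\chi$ as a linear form in the $v_i$, and the forms used do not depend on $\chi$.

In this way we produce all the $c'\psi_{jq}(y_j)$, with a common $c'$. We sum over $j$, apply the functions $c\chi_q(t/c')$, and sum over $q$. This takes $12(d+1)(2d+1)$ steps for each of $g_1,g_2$. ∎

**THEOREM 1.** *Let $d,k\ge1$. There is a polynomial $\phi(x,\alpha)$ with*

$$n\le d+2+24(d+1)(2d+1)(k+3)$$

*parameters and the following property. Let $A$ be a nonempty compact subset of the unit ball of $\mathbb R^d$, and let $B\subset A$ be closed, possibly empty. Then there is an $f\in C^k[-1,1]$ for which, with $\Omega=\mathbb R^n$, the set $M$ of weak local best approximations with error 1 satisfies:*

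(i) *projection on the first $d$ coordinates is a homeomorphism of $M$ onto $A$;*

(ii) *$\alpha\in M$ is a local best approximation if and only if its projection is not in $B$;*

(iii) *each $\alpha\in M$ satisfies the sufficient condition of* [1, Theorem 2] *with two points, at which $r=1$ and the vectors $\nabla_\alpha\phi$ are nonzero and opposite;*

(iv) *$M$ is the set of best approximations subject to the constraint $\alpha_n=0$.*

*Proof.* We first define the family. Let $\kappa$ be the even member of $\{k+1,k+2\}$. Choose $R\ge1$ so that the vector with components $L_i(y,v)+v_i$ has Euclidean length at most $R$ whenever $|y|\le2$ and all $|v_i|\le1$. For $t\in\mathbb R^N$ put

$$\xi_i=\frac{i+t_i/(8R)}{N+1},\qquad \omega(x,t)=x^2\prod_{i=1}^N(x^2-\xi_i^2)^\kappa .$$

If $|t|\le2R$, the $\xi_i$ lie in fixed disjoint compact intervals $I_i\subset(0,1)$, and $0\le\omega\le1$ on $[-1,1]$.

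Let $\mathcal P$ be the span of $x^3,x^5,\dots,x^{2N\kappa+1}$. The parameters are

$$\alpha=(y,t,p,\mu,s)\in\mathbb R^d\times\mathbb R^N\times\mathcal P\times\mathbb R\times\mathbb R,$$

so that $n=d+2+N(\kappa+1)$. With a constant $\varepsilon=\varepsilon(d,k)>0$ to be fixed below, define $v_i=p^{(\kappa-1)}(\xi_i)/\varepsilon$ and

$$\Psi=\sum_{i=1}^N\big(t_i-L_i(y,v)-v_i\big)^2+G_1(v)^2+\Big(\mu-1+\frac{|y|^2}{4}+\frac{|t|^2}{4R^2}\Big)^2,$$

$$P=\Psi+s^2G_2(v)^2-s^4,\qquad \phi(x,\alpha)=p(x)+\mu\,\omega(x,t)-P(\alpha).\tag{2.4}$$

Next we define $f$. Apply Lemma 1 to $g_1=\operatorname{dist}(\cdot,A)$ and $g_2=\operatorname{dist}(\cdot,B)$, taking $g_2=1$ if $B$ is empty. Since $\tau\mapsto\tau+m_i(\tau)$ is a homeomorphism of $\mathbb R$, we can define $w_i$ by $w_i(\tau+m_i(\tau))=m_i(\tau)$. Then $|w_i|\le1$, $w_i$ has Lipschitz constant at most 1, and for real $\sigma,\tau$,

$$\sigma=w_i(\tau+\sigma)\quad\text{if and only if}\quad \sigma=m_i(\tau).\tag{2.5}$$

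Let $W_i$ satisfy $W_i^{(\kappa-1)}(\xi_i)=w_i(t_i)$ for all real $t_i$, with its derivatives of lower order vanishing at 0. Fix $C^\infty$ functions $\zeta_i$, equal to 1 near $I_i$, with disjoint compact supports in $(0,1)$. Let $W$ be the odd function equal to $\varepsilon\sum\zeta_iW_i$ on $[0,1]$, and put

$$f=1+W.$$

The derivatives of $W$ up to order $\kappa-1$, and the Lipschitz constant of the last of them, are $O(\varepsilon)$. In particular $f\in C^k$. Here and in the next paragraph the implied constants depend only on $d$ and $k$.

For $|t|\le2R$ there is a unique $p_t\in\mathcal P$ which agrees with $W$ up to order $\kappa-1$ at every $\xi_i$. This is Hermite interpolation of $W/x^3$ in the variable $x^2$. By compactness of the range of $t$, the coefficients of $p_t$ are $O(\varepsilon)$. Taylor's theorem gives, on $[0,1]$,

$$|W-p_t|\le O(\varepsilon)\min\{x^2,|x-\xi_1|^\kappa,\dots,|x-\xi_N|^\kappa\}\le O(\varepsilon)\,\omega,$$

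because the points $0,\xi_1,\dots,\xi_N$ are uniformly separated. We may therefore fix $\varepsilon$, independently of $A$ and $B$, so that

$$\|W\|<1,\qquad |W-p_t|\le\omega/4\quad\text{on }[-1,1].\tag{2.6}$$

We note that for every $\alpha$,

$$r=1+P+(W-p)-\mu\omega,\qquad r(0,\alpha)=1+P(\alpha).\tag{2.7}$$

For $y\in A$, compute $v$ from (2.3), and let $\alpha(y)$ be given by

$$t_i=L_i(y,v)+v_i,\qquad p=p_t,\qquad \mu=1-\frac{|y|^2}{4}-\frac{|t|^2}{4R^2},\qquad s=0.$$

This depends continuously on $y$. By (2.5), $p^{(\kappa-1)}(\xi_i)/\varepsilon=w_i(t_i)=v_i$, so the two meanings of $v$ agree and $\Psi=P=0$. Since $\frac12\le\mu\le1$, (2.6) gives

$$-\tfrac14\le 1-\tfrac54\omega\le r(x,\alpha(y))\le1-\tfrac14\omega.\tag{2.8}$$

Thus the error is 1, and the extremal points are $0,\pm\xi_1,\dots,\pm\xi_N$.

At $\alpha(y)$ we have $\nabla P=0$, and $\mu\omega$ has zero $\alpha$-gradient at $x=\pm\xi_1$. As $p$ is odd, the gradients of $\phi$ at these two points are opposite. They are nonzero because $\xi_1\ne0$. Every descent direction must be orthogonal to them. Hence $\alpha(y)\in M$, and it has the property in (iii).

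We now show that $M$ has no other points. Suppose first that $s=0$ and $\|r(\alpha)\|\le1$. By (2.7), $\Psi=0$. Since $W-p$ is odd and $\omega$ is even, the inequalities $r(\pm x,\alpha)\le1$ give

$$|W-p|\le\mu\omega.$$

It follows that $\mu\ge0$, and then $\Psi=0$ forces $|y|\le2$ and $|t|\le2R$. Moreover $W-p=O(|x-\xi_i|^\kappa)$ at each $\xi_i$, so $p=p_t$ and $v_i=w_i(t_i)=w_i(L_i+v_i)$. By (2.5), $v$ satisfies (2.3). Finally $G_1(v)=0$ gives $y\in A$, and so $\alpha=\alpha(y)$.

Suppose next that $s\ne0$ and $\|r(\alpha)\|=1$. By (2.7), $P\le0$. Hence $s^2G_2^2\le s^4$, and

$$s\,\partial P/\partial s=2s^2G_2^2-4s^4<0.$$

We can therefore choose the last component of $\gamma=(0,0,-p,-\mu,\gamma_n)$ so that $\gamma^T\nabla P=-P-1$. Then $\gamma^T\nabla_\alpha\phi=1-\phi=r-W$. For $\gamma'$ near $\gamma$ we get, uniformly in $x$,

$$r(\alpha+h\gamma')=(1-h)r(\alpha)+hW+O(h|\gamma'-\gamma|+h^2).$$

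Since $\|W\|<1$, there is an open cone of descent directions, and $\alpha\notin M$. This proves (i), (iii) and (iv).

It remains to prove (ii). If $y\notin B$, then $G_2(v)\ne0$ at $\alpha(y)$. Thus $P\ge0$ nearby, and (2.7) shows that $\alpha(y)$ is a local best approximation. If $y\in B$, changing $s$ alone subtracts $s^4$ from $r$. By (2.8) this lowers the error for small $s\ne0$. ∎

*Remark 1.* Distinct points of $M$ give distinct functions $\phi(\cdot,\alpha)$. Indeed, the extremal points determine $t$, hence $v$ and the values of the $L_i$, and each $y_j$ is one of the $L_i$. The approximating functions therefore form a copy of $A$ in $C[-1,1]$.

*Remark 2.* By the Menger–Nöbeling embedding theorem, the family for $d=2j+1$ realizes every nonempty compact metric space of dimension at most $j$.

EXAMPLE. Take $d=2$ and let $A$ be a pseudo-arc. The best approximations in (iv) form an uncountable connected set, yet no two of them can be joined by a path of best approximations.

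## 3. THE PROBLEM WITH SUFFICIENTLY SMOOTH DATA

We now assume that $\phi$ is real analytic near $[a,b]\times\mathbb R^n$. We allow $\Omega$ to be defined by finitely many constraints, each of the form $p_j(x,\alpha)\ge0$ for all $x\in[a,b]$, or $p_j(\alpha)=0$, with analytic $p_j$.

We first study equations involving $f$ and its derivatives at several variable points. For $z\in\mathbb R^N$ put

$$u_{i0}=z_i,\qquad u_{ij}=f^{(j-1)}(z_i),\quad j\ge1.$$

Given a continuum $C\subset\mathbb R^N$, an *expression* is a function of finitely many $u_{ij}$ which is analytic near the set of values these variables take on $C$. Its *order* is the largest $j$ used. It has *type* $(I,j)$ if it has order at most $j$ and uses only indices $i\in I$.

Substitution makes an expression a function of $z$. Its derivative $\partial_i$ with respect to $z_i$ is again an expression, of order higher by at most one. Gradients will refer to $z$, and differentials to the $u_{ij}$ as independent variables.

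**LEMMA 2.** *For $N,l\ge1$ there is an integer $m=m(N,l)>l$ with the following property. Let $f\in C^{m+N}(\mathbb R)$, and let finitely many expressions of order at most $l$ vanish on a continuum $C\subset\mathbb R^N$. Then they vanish on a manifold which contains a subcontinuum of $C$. Within an open set, this manifold is the zero set of expressions of order at most $m$ with independent gradients.*

Step 4 below is a nonlinear form of Abel's method of eliminating unknown functions by differentiation (see [12]). The differential inequality in Step 5 is familiar from the study of Noetherian rings of smooth functions (see Wilkie [14]).

*Proof.* For an integer $j_0\ge1$ put

$$j_1=j_0+2^N(N^2j_0+N)+1,\qquad j_2=(N+1)j_1.\tag{3.1}$$

Starting from $l$, apply the map $j_0\mapsto j_2$ a total of $2^{N+1}N+1$ times, and let $m$ exceed the result. All expressions below have order at most $m$, so they are $C^{N+1}$ functions of $z$.

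*Step 1. Generic points.* Pass to a subcontinuum on which as many coordinates as possible are constant, and fix these coordinates. Each remaining $z_i$ is then nonconstant on every subcontinuum.

For each set $Y$ of variables, take an analytic submanifold $V_Y\subset\mathbb R^Y$ containing the image of $C$. Replace $C$ by a subcontinuum, and choose the $V_Y$, so that $\sum\dim V_Y$ is least possible. After a further shrinking, each $V_Y$ is given in an open set by analytic equations with independent differentials. We claim:

(a) *An expression in the variables $Y$ which vanishes on a subcontinuum vanishes on $V_Y$ near the whole image of $C$.*

Otherwise, since that image is connected, the restriction of the expression to $V_Y$ has finite order of vanishing at each of its points. Take a point of the subcontinuum where this order is least. Near it, a derivative of order one less vanishes on the subcontinuum and has nonzero differential. A smaller continuum is thus mapped into a hypersurface of $V_Y$, contrary to minimality.

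Call an expression a *relation* if it vanishes on $C$. Say that a property holds at *generic points* if it holds on a relatively open subset of $C$ which meets every subcontinuum. Finitely many such properties hold simultaneously at generic points.

By (a), an expression which is not a relation is nonzero at generic points. The restrictions of expressions to $C$ therefore form an integral domain. Let $K$ be its field of fractions. By considering minors, we see that linear independence over $K$ is the same as independence at generic points.

*Step 2. Differential forms.* Let $\mathcal F$ be the vector space over $K$ with basis $du_{ij}$, and let $\mathcal R$ be the subspace spanned by the differentials of relations. Let $\mathcal F_Y$ be the span of the $du$ with $u\in Y$, and put $\mathcal R_Y=\mathcal R\cap\mathcal F_Y$. Then:

(b) *$\mathcal R_Y$ is spanned by the differentials of the equations of $V_Y$.*

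To see this, let $V$ be the manifold belonging to the set of all variables. By (a), $\mathcal R$ consists of the forms annihilating the tangent space of $V$ at generic points. Also by (a), the coordinate projection maps $V$ into $V_Y$ near the image of $C$. Applying (a) to minors, we find that this projection has constant rank near generic points. By the rank theorem and minimality, the rank is $\dim V_Y$. A form in $\mathcal F_Y$ thus annihilates the tangent space of $V$ exactly when it annihilates that of $V_Y$, which proves (b).

When $Y$ consists of all variables of type $(I,j)$, we write $V_{I,j}$, $\mathcal F_{I,j}$, $\mathcal R_{I,j}$. For $1\le j<m$ put

$$\theta_{ij}=du_{ij}-u_{i,j+1}\,dz_i .$$

Let $\Theta_{I,j}$ be the span in $\mathcal F/\mathcal R$ of the $\theta_{ij'}$ with $i\in I$ and $j'\le j$, and let $\Theta_{I,0}=0$.

*Step 3. Differentiation of forms.* For nonempty $I$ and $1\le j<m$, let $\mathcal D_{I,j}$ be the space of $v\in K^I$ such that $\sum v_i\partial_iR=0$ for all relations $R$ of type $(I,j)$. A *base* is a maximal family of such relations whose gradients are independent over $K$.

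Near a generic point, the zero set of a base is a manifold $T\subset\mathbb R^I$ of dimension $\dim\mathcal D_{I,j}$, which contains the projections of the nearby points of $C$. Cramer's rule gives vector fields $X_1,X_2,\dots$, with coefficients of type $(I,j+1)$, which span the tangent spaces of $T$. Their restrictions to $C$ form a basis of $\mathcal D_{I,j}$.

For each $i\in I$, the functional $v\mapsto v_i$ is nonzero on $\mathcal D_{I,j}$. Otherwise a subcontinuum would project into the critical set of $z_i$ on $T$, giving an interval of critical values. This is impossible, since the critical values of a real $C^N$ function on a manifold of dimension at most $N$ have measure zero [10].

Now let $j\le m-2$ and $v\in\mathcal D_{I,j+1}$. Then $D=\sum v_i\partial_i$ is a derivation into $K$ from the subfield generated by expressions of type $(I,j+1)$. As the characteristic is zero, it extends to a derivation of $K$. Also $d$ induces a derivation $K\to\mathcal F/\mathcal R$. Define an additive map $L:\mathcal F_{I,j}\to\mathcal F/\mathcal R$ by

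$$L(a\,du)=(Da)\,du+a\,d(Du).$$

The chain rule gives $L(dh)=d(Dh)$ for expressions $h$ of type $(I,j)$, and this is zero if $h$ is a relation. By (b) and the product rule, $L$ vanishes on $\mathcal R_{I,j}$. So $L$ is well defined on $\Theta_{I,j}$, and a direct calculation gives

$$L(a\,\theta_{ij'})=(Da)\,\theta_{ij'}+a\,v_i\,\theta_{i,j'+1},\qquad 1\le j'\le j.\tag{3.2}$$

If $v_i\ne0$ for all $i$ in a subset $I'\subset I$, then (3.2) induces surjective $K$-linear maps

$$\Theta_{I',j'}/\Theta_{I',j'-1}\longrightarrow\Theta_{I',j'+1}/\Theta_{I',j'},\qquad 1\le j'\le j.\tag{3.3}$$

Since $K$ is infinite, we can choose $v$ with all components nonzero. Hence $\dim(\Theta_{I,j}/\Theta_{I,j-1})$ is nonincreasing for $1\le j<m$. So is $\dim\mathcal D_{I,j}$, because these spaces are nested.

There are at most $2^{N+1}$ such sequences, all with values between 0 and $N$. By the choice of $m$, they are all constant on some interval $j_0\le j\le j_2$ of the form (3.1), with $l\le j_0$ and $j_2<m$. We fix this interval and write $\mathcal D_I$ for the common value of $\mathcal D_{I,j}$ on it.

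*Step 4. Separation of variables.* Divide each $I$ into *classes*, putting $i$ and $i'$ together when $v_i$ and $v_{i'}$ are proportional functionals on $\mathcal D_I$. There is just one class exactly when $\dim\mathcal D_I=1$.

Let $c\ne I$ be a class and put $I'=I\setminus c$. Choose $v\in\mathcal D_I$ with $v_i=0$ precisely for $i\in c$. By (3.2), the corresponding $L$ maps $\Theta_{c,j_1}$ into itself. The maps (3.3) are bijective for $j_0\le j'<j_2$, since the dimensions are equal. We deduce that

$$\Theta_{c,j_1}\cap\Theta_{I',j_1}\subset\Theta_{I',j_0}.\tag{3.4}$$

Indeed, suppose that $\theta$ lies in the left side but not in the right. Each application of $L$ raises its exact level in the filtration $(\Theta_{I',j})$ by one, up to level $j_2$. Thus $\theta,L\theta,\dots,L^{Nj_1}\theta$ are independent. But they all lie in $\Theta_{c,j_1}$, which has dimension at most $Nj_1$.

Consider the kernel of the sum map

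$$\bigoplus_c\mathcal F_{c,j}/\mathcal R_{c,j}\longrightarrow\mathcal F/\mathcal R,$$

where $c$ runs through the classes of $I$. This kernel is $\mathcal R_{I,j}/\bigoplus_c\mathcal R_{c,j}$, and it increases with $j$. The subspace $\bigoplus_c\Theta_{c,j}$ has codimension at most $N$ in the domain. By (3.4), the kernel therefore has dimension at most $N^2j_0+N$ when $j=j_1$.

There are at most $2^N$ sets $I$. By (3.1), there is a $j$ with $j_0\le j<j_1$ such that none of the kernels grows from $j$ to $j+1$. For this $j$ and every $I$,

$$\mathcal R_{I,j+1}=\mathcal R_{I,j}+\sum_c\mathcal R_{c,j+1}.\tag{3.5}$$

*Step 5. Integration.* With this $j$, we prove the following by induction on $|I|$:

(c) *Near generic points, each relation of type $(I,j+1)$ vanishes on the zero set $T$ of a base of type $(I,j)$.*

It suffices to treat one base. The zero set of any other base then contains $T$ locally, and has the same dimension.

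Suppose $\dim\mathcal D_I=1$, so that $T$ is a curve. Every subcontinuum of $C$ contains a smaller one which projects onto an arc of $T$. The relation vanishes on this arc, so the assertion holds at points projecting to its interior. The set of points where it holds is open, and (c) follows.

Suppose $\dim\mathcal D_I\ge2$. The classes are then proper subsets of $I$. Their bases involve disjoint sets of coordinates, so their union extends to a base for $I$. By induction, the equations of the manifolds $V_{c,j+1}$ vanish on its zero set $T$ near generic points.

Let $R$ be the vector of equations of $V_{I,j}$. By (a), (b) and (3.5), the components of $R$ and the equations of the $V_{c,j+1}$ all vanish on $V_{I,j+1}$, and their differentials span its conormal space at generic points. Any relation $Q$ of type $(I,j+1)$ also vanishes on $V_{I,j+1}$, and so is locally a combination of these functions with bounded coefficients. Consequently, near a generic point,

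$$|Q|\le\text{const}\cdot|R|\quad\text{on }T.\tag{3.6}$$

The components of $X_1R,X_2R,\dots$ are relations of type $(I,j+1)$. Hence (3.6) bounds the derivative of $R$ along $T$ by a multiple of $|R|$. Since $R=0$ at the generic point, Gronwall's inequality gives $R=0$ on $T$ nearby. A second use of (3.6) proves (c).

The lemma follows by taking $I$ to be the set of all remaining coordinates, and adjoining the equations of the coordinates fixed in Step 1. ∎

We return to the approximation problem, for which we need two further facts.

First, $\Omega$ is subanalytic, and so is a countable union of analytic submanifolds [3]. By Baire's theorem,

$$\text{every continuum in }\Omega\text{ has a subcontinuum on an analytic manifold contained in }\Omega.\tag{3.7}$$

Second, let $U\subset\mathbb R^n$ be compact. There are positive integers $\nu_0,\rho$ such that

$$|\phi(x',\alpha)-\phi(x',\beta)|^\rho\le\text{const}\cdot\sum_{j=0}^{\nu_0}\big|\partial_x^j\phi(x,\alpha)-\partial_x^j\phi(x,\beta)\big|\tag{3.8}$$

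for $x,x'\in[a,b]$ and $\alpha,\beta\in U$. Indeed, the left side vanishes if the derivatives of all orders agree at $x$. Finitely many orders suffice, because the ring of functions analytic near a compact box is Noetherian [6]. Łojasiewicz's inequality [3] then gives (3.8). If $\phi$ is a polynomial in $x$, we can take $\rho=1$ and let $\nu_0$ be any positive bound for its degree, whatever $U$ is.

Put $\nu=\nu_0+2\rho$. Let $f\in C^k$, extended to $\mathbb R$, where $k\ge\nu$ will be specified. Let $C$ be a continuum in $U\cap\Omega_E$. We seek a manifold in $\Omega_E$ which contains a subcontinuum of $C$.

If $\phi(\cdot,\alpha)$ is the same function for all $\alpha\in C$, we impose equality with that function by two further inequality constraints and use (3.7). This covers $E=0$, so assume $E>0$ and put $g=E^2-r^2$.

Suppose that for every $\alpha\in C$ the function $g(\cdot,\alpha)$ has a zero of order at least $\nu$ in $[a,b]$. Let $x$ and $\tilde x$ be such zeros for $\alpha$ and $\beta$, with the same sign of $r$. Taylor's theorem shows that the right side of (3.8) is $O(|x-\tilde x|^{2\rho})$. Hence, uniformly,

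$$|\phi(x',\alpha)-\phi(x',\beta)|=O(|x-\tilde x|^2).$$

On dividing $[a,b]$ into intervals of length $h$, we cover $\phi(x',C)$ by $O(1/h)$ intervals of length $O(h^2)$. This connected set is therefore a point, for every $x'$, and we are in the previous case.

Otherwise, all zeros have order less than $\nu$ on a nonempty relatively open part of $C$, and we pass to a subcontinuum of that part. Using (3.7) and a chart, we may assume that $\Omega$ is an open subset of a space of dimension at most $n$.

Choose $\alpha_0\in C$ to minimize the number of zeros of $g(\cdot,\alpha)$ in $[a,b]$, counted with multiplicity. Subject to this, maximize the number of distinct zeros, and then minimize the number of zeros at endpoints. Let $\nu_1,\dots,\nu_q$ be the multiplicities at $\alpha_0$.

By Rolle's theorem, for $\alpha$ near $\alpha_0$ there are at most $\nu_i$ zeros near the $i$th zero, and there are none elsewhere. For $\alpha\in C$ near $\alpha_0$, our choices force exactly one zero $x_i(\alpha)$ there. It has multiplicity $\nu_i$, and a zero at an endpoint stays at that endpoint. Thus

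$$\partial_x^jg(x_i,\alpha)=0,\qquad j=0,\dots,\nu_i-1,\tag{3.9}$$

for $i=1,\dots,q$, where $x_i$ is held fixed if it is an endpoint.

For an interior zero, the last equation in (3.9) defines $x_i$ locally as a $C^1$ function of $\alpha$. We may therefore regard (3.9) as a condition on $\alpha$. Conversely, any $\alpha$ near $\alpha_0$ which satisfies all $q$ conditions lies in $\Omega_E$. This holds because $\partial_x^{\nu_i}g$ keeps its sign, so that Taylor's theorem gives $g\ge0$ on $[a,b]$ near each $x_i$, while $g>0$ elsewhere.

The left sides of (3.9) are expressions of order at most $\nu$. Since $q$ is not bounded in advance, we treat the conditions one at a time. We maintain a manifold $T$ in the space of $\alpha$ and some of the $x_i$, with the following properties. It is defined by expressions with independent gradients, it contains the lift of a subcontinuum of $C$, and it satisfies the conditions already treated. Initially $T$ is a neighborhood of $\alpha_0$.

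Apply Lemma 2 to the equations of $T$ together with the next system (3.9), adjoining its variable $x_i$ if this is not an endpoint. After shrinking, the resulting manifold $T'$ projects diffeomorphically onto a submanifold of $T$. If $\dim T'<\dim T$, replace $T$ by $T'$. If the dimensions are equal, replace $T$ by the projection of $T'$, which is open in $T$, and keep the old variables and equations.

The dimension falls at most $n$ times. Lemma 2 is therefore used only with at most $2n+1$ coordinates, and with orders bounded in terms of $n$ and $\nu$. A value of $k$ depending only on $n$ and $\nu$ suffices for all these applications. The final $T$ projects diffeomorphically onto a manifold in $\Omega_E$. This establishes the following result.

**THEOREM 2.** *Let $\phi$ and the constraints be analytic, and let $U\subset\mathbb R^n$ be compact. There is an integer $k$, depending only on $\phi$ and $U$, such that for all $f\in C^k[a,b]$ and $E\ge0$, every continuum in $U\cap\Omega_E$ has a subcontinuum lying on a $C^1$ manifold contained in $\Omega_E$. If $\phi$ is a polynomial in $x$, then $k$ depends only on $n$ and its degree in $x$.*

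**THEOREM 3.** *Let $\phi$ and the constraints be analytic. Suppose that either*

(i) *$f\in C^\infty[a,b]$, or*

(ii) *$\phi$ is a polynomial in $x$ and $f\in C^k[a,b]$, with $k$ as in Theorem 2.*

*Then neither the set of best approximations, nor the set of local best approximations with a given error, is homeomorphic to the pseudo-arc or to the Sierpiński carpet.*

*Proof.* Suppose that one of these sets, $M\subset\Omega_E$, has such a form. Then $M$ contains a pseudo-arc. By Theorem 2 with $U=M$, a subcontinuum of this pseudo-arc lies on a manifold $T\subset\Omega_E$. Since $M$ is relatively open in $\Omega_E$, the set $T\cap M$ is a manifold. It has dimension one, because $M$ contains no disc. The subcontinuum is then an arc or a circle, which is impossible in a pseudo-arc. ∎

*Remark.* For $d\ge2$ it follows that no polynomial family can serve in Theorem 1 for all $k$, and that no analytic family can serve for $k=\infty$. The value of $k$ supplied by Lemma 2 is very large, and we have not determined the least number of parameters needed in Theorem 1.
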